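# Thermalization and Absence of Aging in the Kernel Dynamics of Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamical mean field theory (DMFT) of Bordelon and Pehlevan describes feature learning in infinitely wide deep networks through two-time kernels and response functions. Equations of this type also describe spin glasses, whose solutions can age forever. We prove that deep networks trained with Langevin dynamics do not age. The result holds for sigmoidal networks of any depth on a finite dataset, at any positive temperature and any feature learning strength. The infinite-width kernels converge to a single solution of the Bayesian saddle point equations. The two-time feature kernels become stationary uniformly in the time lag, with a limit that relaxes exponentially and is determined by that solution alone. The fluctuation-dissipation relation holds asymptotically over all lags. We assume no convexity, uniqueness or nondegeneracy of the saddle point. Lastly, we compare the two orders of the width and time limits. Both lead to the same equations, and with one hidden layer they select the same solution. At every greater depth they can select different solutions.

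## 1 Introduction

A theory of deep learning should say what representation a network holds at the end of training. Infinite-width limits make this question tractable. In the lazy limits the representation never changes, and training reduces to a kernel method [4, 5]. In the mean field or $\mu P$ limit the representation adapts to the data [2], and the end of training is much harder to describe.

There are two theories of this regime. The dynamical theory of Bordelon and Pehlevan [1] takes the width to infinity first and follows kernels and response functions at pairs of times. The Bayesian theory takes time to infinity first and arrives at finitely many saddle point equations [1, 6, 7, 8]. Appendix K of [1] derives both theories for Langevin training and leaves two questions open. How are the two orders of limits related? Do fluctuation-dissipation relations hold at finite feature learning strength $\gamma_0$?

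The form of the equations does not decide these questions. In spherical spin glasses at low temperature, the two-time correlation never becomes stationary and the fluctuation-dissipation relation fails [9, 10]. This behavior is called *aging*. Deep networks also have nonconvex energies and random couplings, and whether their training is glassy has been studied experimentally [14].

Our contributions are as follows.

1. We prove that infinite-width kernels and test predictions converge to a single Bayesian saddle point, along a path of finite length.
2. We identify the long-time limit of the two-time feature and gradient kernels as a function of that saddle point. We show that the features do not age.
3. We prove the fluctuation-dissipation relation at every $\gamma_0$. It expresses the feature response function of the DMFT through the feature kernel.
4. We show that the width and time limits commute for all data and all $\gamma_0$ if and only if there is one hidden layer.

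### 1.1 Related Works

Tensor Programs establish the feature learning limit for a fixed number of training steps [2, 3], and [22] gives couplings that are uniform over inputs. These results do not reach long times. The Bayesian limit was developed in [6, 7, 8], where equilibrium is the starting point.

With one hidden layer, Langevin training converges because the free energy is convex in the distribution of neurons [16, 17, 18]. For deep lazy networks, a physics calculation connects the tangent kernel and Bayesian regimes [19]. Recent rigorous work on deep networks bounds the training loss [20] and the posterior Poincaré constant [21] in the standard and NTK scalings. In our scaling the log-likelihood is of order $N$ and changes the law of every hidden layer.

Long-time theorems for two-time mean field equations typically require high temperature [12], or approximate stationarity that is verified through a global log-Sobolev inequality [13]. Physics analyses, such as the recent study of quadratic networks [15], use a stationary or aging ansatz. We prove stationarity even when several phases coexist. To our knowledge this is the first long-time theorem for the two-time kernels of deep nonlinear $\mu P$ networks.

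Our proofs use several earlier ideas. Links between finite-dimensional free energies, log-Sobolev inequalities and Łojasiewicz inequalities are known for mean field particle systems [23, 24]. Deducing finite length from analyticity goes back to Łojasiewicz [25]. Cugliandolo, Dean and Kurchan bounded fluctuation-dissipation violations by entropy production [26], and we implement their idea with the Lyons–Zheng decomposition [27]. Our a priori bounds use a change of measure as in [20]. The example in Section 5 is related to the first-order transitions and metastability of regularized deep networks [30, 31].

## 2 Problem Setup and Definitions

We use the network of [1], with $L$ hidden layers of width $N$:

$$
h^1_\mu=\frac{W^0x_\mu}{\sqrt D},\qquad h^{\ell+1}_\mu=\frac{W^\ell\phi(h^\ell_\mu)}{\sqrt N},\qquad f_\mu=\frac{w\cdot\phi(h^L_\mu)}{\gamma_0N}.
$$

There are $P$ training pairs $(x_\mu,y_\mu)$ and finitely many test inputs. Set $\Delta=y-f$ and $\mathcal L=\frac12|\Delta|^2$. The gradients are $g^\ell_\mu=\phi'(h^\ell_\mu)\odot z^\ell_\mu$, with pre-gradients $z^L_\mu=w$ and $z^\ell_\mu=W^{\ell\top}g^{\ell+1}_\mu/\sqrt N$. The kernels are

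$$
\Phi^\ell_{\mu\alpha}(t,s)=\frac1N\phi(h^\ell_\mu(t))\cdot\phi(h^\ell_\alpha(s)),\qquad G^\ell_{\mu\alpha}(t,s)=\frac1N g^\ell_\mu(t)\cdot g^\ell_\alpha(s),
$$

with $\Phi^0_{\mu\alpha}=K^x_{\mu\alpha}=x_\mu\cdot x_\alpha/D$. We write $\bar\phi^\ell(t)\in\mathbb R^P$ for the activations averaged over neurons.

All weights $\theta$ follow Langevin dynamics at inverse temperature $\beta\in(0,\infty)$:

$$
d\theta_t=-(\theta_t+\nabla V(\theta_t))\,dt+\sqrt2\,d\mathsf B_t,\qquad V=\beta\gamma_0^2N\mathcal L. \tag{1}
$$

This is the equation of [1, App. K] with ridge $\lambda=1$ and time measured in units of $\beta$. Other ridges reduce to it by rescaling $\theta,\phi,x$ and $t$. Let $p$ be the standard Gaussian prior. We assume throughout:

- **(A1)** $\phi$ is smooth, $\phi'>0$, and $\phi,\phi',\phi''$ are bounded.
- **(A2)** If $h\sim\mathcal N(0,K^x)$ and $n\ne0$, then $n\cdot\phi(h)\ne0$ almost surely.
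- **(A3)** The law of $\theta_0$ is at most $e^{K_0N}p$, for a constant $K_0$.

Assumption (A2) holds whenever $K^x\succ0$. For $\tanh$ it holds whenever the inputs are nonzero and distinct up to sign, by analyticity and linear independence [29]. Assumption (A3) includes the standard initialization $\theta_0\sim p$.

**Infinite width.** Appendix C extracts a convergent subsequence from any sequence of widths. Along it, equal-time feature kernels, mean activations and predictions converge in law, locally uniformly in time. The two-time kernels converge jointly with them at rational times, and all two-time statements refer to such times. Limits in $N$ are taken along this subsequence. Every subsequential limit arises in this way, so we need not assume that the DMFT is well posed. If the limit is deterministic, as the DMFT predicts, expectations over it can be dropped.

**Saddle points.** Let $\langle\cdot\rangle_\ell$ be the average over $h\sim\mathcal N(0,\Phi^{\ell-1})$, reweighted by $\exp(-\frac12\phi(h)^\top\hat\Phi^\ell\phi(h))$. A *saddle point* $k=\{\Phi^\ell,\hat\Phi^\ell,\Delta\}$ has $\Phi^1,\dots,\Phi^L\succ0$ and solves the Bayesian equations [1, 8]

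$$
\begin{aligned}
\Phi^\ell&=\langle\phi(h)\phi(h)^\top\rangle_\ell,\qquad \Delta=(I+\beta\Phi^L)^{-1}y,\qquad \hat\Phi^L=-\beta^2\gamma_0^2\Delta\Delta^\top,\\
\hat\Phi^\ell&=(\Phi^\ell)^{-1}-(\Phi^\ell)^{-1}\langle hh^\top\rangle_{\ell+1}(\Phi^\ell)^{-1}\qquad(\ell<L).
\end{aligned}\tag{2}
$$

The first equation extends the kernels recursively to a test input $x$, with only the training coordinates entering the reweighting. The associated predictor is $f_k(x)=\beta\sum_\mu\Phi^L(x,x_\mu)\Delta_\mu$.

## 3 Long-Time Kernel Dynamics

### 3.1 Convergence to a Single Saddle Point

**Theorem 1.** *At infinite width there is almost surely a saddle point $k$ such that, as $t\to\infty$,*

$$
\Phi^\ell(t,t)\to\Phi^\ell_k,\qquad \bar\phi^\ell(t)\to\langle\phi(h)\rangle_\ell,\qquad f(x,t)\to f_k(x).
$$

*These trajectories have finite expected total variation on $[0,\infty)$.*

Equations (2) may have many solutions, including degenerate ones. The trajectory nevertheless settles on one of them.

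### 3.2 Stationary Two-Time Kernels

Convergence at equal times does not exclude aging. The energy of an aging spin glass converges while its decorrelation time grows without bound. Our main result rules this out.

**Theorem 2.** *There are deterministic functions $\Phi^\ell_k(\tau)$ and $G^\ell_k(\tau)$ of the saddle point and the lag, independent of the initial law and of the subsequence of widths, with the following properties. Let $k$ be the limit in Theorem 1.*

*(a) Stationarity. For every $\tau\ge0$, $G^\ell(s+\tau,s)\to G^\ell_k(\tau)$ in probability as $s\to\infty$. Moreover,*

$$
\lim_{s\to\infty}\ \sup_{\tau\ge0}\ \mathbb E\,\big|\Phi^\ell(s+\tau,s)-\Phi^\ell_k(\tau)\big|=0.
$$

*(b) Loss of memory. There are $c,C>0$ and a function $\varepsilon_0(t)\to0$ such that, for all $s\le t$,*

$$
\mathbb E\,\big|\Phi^\ell(t,s)-\bar\phi^\ell(t)\bar\phi^\ell(s)^\top\big|^2\le Ce^{-c(t-s)}+\varepsilon_0(t).
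$$

*In particular, $\mathbb E|\Phi^\ell_k(\tau)-\langle\phi\rangle_\ell\langle\phi\rangle_\ell^\top|^2\le Ce^{-c\tau}$.*

The proof constructs the limits. Each saddle point defines an explicit random network, which we call its *pure state*. Its neurons are independent draws from $\langle\cdot\rangle_\ell$, and its hidden weight matrices are Gaussian conditioned on producing those neurons. The stationary kernels are small-step limits of the discrete-time DMFT started from this network.

The history of training therefore affects the late-time kernels only through the choice of $k$. Individual neurons keep forgetting their activations at a fixed rate while the learned kernel stays constant. The case $\tau=0$ also gives convergence of the neural tangent kernel.

### 3.3 Finite Length of the Training Path

Let $r_t$ be the density of $\theta_t$ relative to $e^{-V}p$. The law of the weights moves with velocity $v_t=-\nabla\log r_t$. Its entropy production and speed, normalized by the width, are

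$$
J_t=\frac{\mathbb E|v_t|^2}{N},\qquad \mathcal V_t=\frac{\mathbb E|v_t|}{\sqrt N}.
$$

The second law bounds $\int J_t\,dt$, but it does so in glasses too. The estimate behind our theorems is

$$
\int_0^T\mathcal V_t\,dt\le C\,(1+TN^{-1/4}). \tag{3}
$$

To prove it, we split weight space into cells on which finitely many order parameters are nearly constant. On each cell the Gibbs measure is close to a pure state, whose log-Sobolev constant does not depend on $N$. Entropy production then controls the gap between the free energy $N^{-1}\log r_t$ and a finite-dimensional analytic action. The Łojasiewicz inequality for that action gives (3).

## 4 Fluctuation-Dissipation Relations

Write $\|\theta\|=N^{-1/2}\max(\|W^0\|_{\rm op},\dots,\|W^{L-1}\|_{\rm op},|w|)$. Let $X(\theta),Y(\theta)\in\mathbb R^N$ be smooth. Suppose that $|X|/\sqrt N$, $|Y|/\sqrt N$ and the Jacobian norm $\|DY\|_{\rm op}$ are bounded by a fixed polynomial in $\|\theta\|$. Activations and preactivations are examples. At width $N$ define

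$$
C_{XY}(t,s)=\frac{\mathbb E[X(\theta_t)\cdot Y(\theta_s)]}{N},\qquad \chi_{XY}(t,s)=\frac{1}{\sqrt2N}\,\mathbb E\Big[X(\theta_t)\cdot\int_s^tDY\,d\mathsf B\Big].
$$

As in [11], we define the response $\chi$ by its Girsanov formula. It is the neuron-averaged linear response of $X_i$ to a force $\nabla Y_i$ applied during $[s,t]$.

The function $A^\ell$ of [1] is $\gamma_0^{-1}$ times the response of a neuron's activation to a shift of its pre-gradient. A unit shift of $z^\ell_{\alpha,i}$ adds the force $\beta\gamma_0\Delta_\alpha\nabla\phi(h^\ell_{\alpha,i})$. The finite-width counterpart of $\int_s^tA^\ell_{\mu\alpha}(t,s')\,ds'$ is therefore

$$
\mathcal A^\ell_{\mu\alpha}(t,s)=\frac{\beta}{\sqrt2N}\,\mathbb E\Big[\phi(h^\ell_\mu(t))\cdot\int_s^t\Delta_\alpha\,D\phi(h^\ell_\alpha)\,d\mathsf B\Big].
$$

**Theorem 3.** *For all such $X,Y$,*

$$
\lim_{s\to\infty}\ \sup_{t\ge s}\ \limsup_N\ \big|\chi_{XY}(t,s)-C_{XY}(t,t)+C_{XY}(t,s)\big|=0.
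$$

*For every $\tau\ge0$,*

$$
\lim_{s\to\infty}\limsup_N\Big|\mathcal A^\ell_{\mu\alpha}(s+\tau,s)-\beta\,\mathbb E\big[\Delta_\alpha\big(\Phi^\ell_k(0)-\Phi^\ell_k(\tau)\big)_{\mu\alpha}\big]\Big|=0.
$$

The supremum over $t$ matters. Glasses obey the relation at fixed lags and violate it at lags that grow with $s$.

In DMFT notation, the second statement is the integrated form of

$$
A^\ell_{\mu\alpha}(t,s)=\beta\Delta_\alpha\,\partial_s\Phi^\ell_{\mu\alpha}(t,s).
$$

The gradient independence ansatz sets $A^\ell=0$. For a deterministic limit, Theorems 2 and 3 show that the total response it discards is exactly $\beta\Delta_\alpha\operatorname{Cov}_\ell(\phi(h_\mu),\phi(h_\alpha))$.

## 5 The Order of the Width and Time Limits

At finite width, (1) converges to the posterior $\propto e^{-V}p$. We compare the wide limit of this posterior with Theorem 1.

**Theorem 4.** *(a) Every wide limit of the posterior kernels and predictions is supported on saddle points. The saddle point is unique if $L=1$, or if $\gamma_0$ is small enough given the other parameters. In these cases the two orders of limits agree.*

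*(b) Fix $L\ge2$, $\beta>0$ and $\varepsilon>0$. Let $v_\phi$ be the variance of $\phi$ at a standard Gaussian input. For every large enough $\gamma_0$ there are two inputs with labels $y=(1,-1)$ such that, starting from $\theta_0\sim p$,*

$$
\lim_{t\to\infty}\lim_{N\to\infty}\mathcal L\ge1-\varepsilon\quad\text{almost surely},
$$

*while $\mathcal L\le(1+\beta v_\phi)^{-1}+\varepsilon$ with posterior probability tending to one.*

At large $\beta$, the posterior in (b) nearly interpolates the data, while the trained network ends near its initial loss. Theorems 2 and 3 still hold in this example. Stationarity and the fluctuation-dissipation relation therefore cannot certify that a wide network has reached its posterior.

## 6 Discussion

At positive temperature, the dynamical theory of feature learning converges to the Bayesian equations and becomes an equilibrium theory. The order of limits affects which solution of those equations is selected.

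The results have limitations. The sample size is fixed, the activation is bounded, and zero temperature is excluded. Assumption (A3) excludes a hidden-layer initialization variance different from that of the prior. Our constants are not explicit and may deteriorate quickly with $P,L,\beta$ and $\gamma_0$. Theorem 3 covers gradient observables only after clipping, so we do not prove the corresponding identity for the response $B^\ell$ of [1]. We also do not prove uniqueness of the finite-time limit, or that the selected saddle point is stable. A rule that predicts this selection would give the trained kernel without solving any two-time equation.

## References

[1] B. Bordelon, C. Pehlevan. Self-consistent dynamical field theory of kernel evolution in wide neural networks. NeurIPS, 2022.

[2] G. Yang, E. Hu. Tensor Programs IV: Feature learning in infinite-width neural networks. ICML, 2021.

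[3] G. Yang. Tensor Programs III: Neural matrix laws. arXiv:2009.10685.

[4] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel. NeurIPS, 2018.

[5] J. Lee et al. Deep neural networks as Gaussian processes. ICLR, 2018.

[6] A. X. Yang et al. A theory of representation learning gives a deep generalisation of kernel methods. ICML, 2023.

[7] I. Seroussi, G. Naveh, Z. Ringel. Separation of scales and a thermodynamic description of feature learning in some CNNs. Nat. Commun., 2023.

[8] C. Lauditi, B. Bordelon, C. Pehlevan. Adaptive kernel predictors from feature-learning infinite limits of neural networks. ICML, 2025.

[9] L. Cugliandolo, J. Kurchan. Analytical solution of the off-equilibrium dynamics of a long-range spin-glass model. Phys. Rev. Lett., 1993.

[10] G. Ben Arous, A. Dembo, A. Guionnet. Aging of spherical spin glasses. Probab. Theory Relat. Fields, 2001.

[11] G. Ben Arous, A. Dembo, A. Guionnet. Cugliandolo–Kurchan equations for dynamics of spin-glasses. Probab. Theory Relat. Fields, 2006.

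[12] A. Dembo, A. Guionnet, C. Mazza. Limiting dynamics for spherical models of spin glasses at high temperature. J. Stat. Phys., 2007.

[13] Z. Fan, J. Ko, B. Loureiro, Y. M. Lu, Y. Shen. Dynamical mean-field analysis of adaptive Langevin diffusions: Replica-symmetric fixed point and empirical Bayes. Preprint, 2025.

[14] M. Baity-Jesi et al. Comparing dynamics: Deep neural networks versus glassy systems. ICML, 2018.

[15] S. Martin, G. Biroli, F. Bach. High-dimensional analysis of gradient flow for extensive-width quadratic neural networks. arXiv:2601.10483.

[16] S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS, 2018.

[17] A. Nitanda, D. Wu, T. Suzuki. Convex analysis of the mean field Langevin dynamics. AISTATS, 2022.

[18] L. Chizat. Mean-field Langevin dynamics: Exponential convergence and annealing. TMLR, 2022.

[19] Y. Avidan, Q. Li, H. Sompolinsky. Connecting NTK and NNGP. arXiv:2309.04522.

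[20] M. Tsipory, O. Gaash, I. Harel, N. Srebro, D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775.

[21] N. Tiwary, M. Jhajharia, A. Banerjee. Width improves posterior sampling in Bayesian neural networks. arXiv:2611.38578.

[22] F. Altrock, S. Dereich. Maximal-update limits of neural networks. arXiv:2612.28452.

[23] R. Bauerschmidt, T. Bodineau, B. Dagallier. A criterion on the free energy for log-Sobolev inequalities in mean-field particle systems. arXiv:2503.24372.

[24] P. Monmarché. Equivalence between $N$-particle log-Sobolev inequalities and non-linear Łojasiewicz inequalities for a class of mean field systems. arXiv:2609.06574.

[25] S. Łojasiewicz. Ensembles semi-analytiques. IHES notes, 1965.

[26] L. Cugliandolo, D. Dean, J. Kurchan. Fluctuation-dissipation theorems and entropy production in relaxational systems. Phys. Rev. Lett., 1997.

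[27] T. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. Astérisque, 1988.

[28] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[29] H. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. Neural Networks, 1992.

[30] L. Ziyin, M. Ueda. Exact phase transitions in deep learning. Preprint, 2022.

[31] I. T. Ersoy, K. Wiesner. Noise-driven escape from metastable phases explains grokking in deep neural networks. arXiv:2606.17120.

# Appendix

## A Preliminaries

Constants $c,C>0$ do not depend on $N$ or on time, and $N$ is large. The norm $|\cdot|$ is Euclidean. Put $\delta=N^{-1/2}$, so that $\|\theta\|\le\delta|\theta|$. We write $\mathrm{poly}$ for a bound of the form $C(1+\|\theta\|)^C$. The forward and backward recursions give

$$
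\delta|h^\ell(\theta)-h^\ell(\theta')|\le\mathrm{poly}\cdot\|\theta-\theta'\|,\qquad V\le CN(1+\|\theta\|^2),\qquad \delta|\nabla V|\le\mathrm{poly}.
$$

The measure $\pi=e^{-V}p$ is smooth and has mass at most one. Hence (1) does not explode and is reversible for $\pi$.

### A.1 A Priori Bounds

For large $R$ we have $p(\|\theta\|>R)\le e^{-cR^2N}$. The part of the initial law on $\{\|\theta\|\le R'\}$ is at most $e^{CN(1+R'^2)}\pi$, and the dynamics preserve this domination. Taking $R'$ to be a small multiple of $R$ gives

$$
\mathbb P(\|\theta_t\|>R)\le e^{-cR^2N}\qquad\text{for all }t\text{ and all large }R.
$$

Thus $\|\theta_t\|$ has uniformly bounded moments. By (1), $\mathbb E\|\theta_t-\theta_s\|^2\le C|t-s|$ for $|t-s|\le1$.

**Lemma 1.** *For every $b$ there is $c>0$ such that $p(\Phi^\ell\succeq cI\text{ for all }\ell\ge1)\ge1-e^{-bN}$.*

*Proof.* Induct on $\ell$. Condition on $\Phi^{\ell-1}=\Sigma$, which is $K^x$ or lies in a compact set of positive definite matrices. The neurons of layer $\ell$ are then i.i.d. $\mathcal N(0,\Sigma)$. For unit $n$ we have $n\cdot\phi(h)\neq0$ almost surely, by (A2) or by strict monotonicity. By Dini's theorem, $\mathbb Ee^{-(n\cdot\phi(h))^2/c}\to0$ as $c\downarrow0$, uniformly in $n$ and $\Sigma$.

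If $\lambda_{\min}(\Phi^\ell)<c$, then $n^\top\Phi^\ell n\le Cc$ for some $n$ in a $\sqrt c$-net of the sphere, with $C$ independent of $c$. For each $n$ this has probability at most $(e^C\,\mathbb Ee^{-(n\cdot\phi(h))^2/c})^N$. The net does not depend on $N$. ∎

We next regularize the initial density relative to $\pi$. Restrict it to a large $\|\cdot\|$-ball, mollify, add $e^{-N}$, and normalize. This changes the path law by $O(e^{-N})$ in total variation. By the moment bounds, it changes none of the limits in our theorems. The new density $r_0$ is smooth and constant outside a compact set. For some constant $\Gamma$, the maximum principle gives $|\log r_t|\le(\Gamma-2)N$ for all $t$.

Call a probability law $r\pi$ *admissible* if $r$ is smooth and $|\log r|\le\Gamma N$. For such a law put

$$
F=N^{-1}\log r,\qquad v=-\nabla\log r,\qquad J=\mathbb E|v|^2/N.
$$

Choose $R$ and $c_0$ so that

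$$
\mathcal G=\{\|\theta\|\le R,\ \Phi^\ell\succeq c_0I\text{ for all }\ell\ge1\}
$$

satisfies $p(\mathcal G^c)\le e^{-(\Gamma+1)N}$. Every admissible law gives $\mathcal G^c$ probability at most $e^{-N}$. Define $\mathcal G'$ in the same way with $R+1$ and $c_0/2$. Splitting on $\mathcal G$ and using Hölder's inequality gives, for all $t,t'$,

$$
\delta\,\mathbb E\big[\mathrm{poly}(\theta_{t'})\,\mathrm{poly}(\theta_t)\,|v_t|\big]\le C\mathcal V_t+Ce^{-N/4}J_t^{1/2}. \tag{4}
$$

### A.2 Dissipation and Time Reversal

We have $\frac{d}{dt}\mathbb EF_t=-J_t$. The next lemma distributes this dissipation over the levels of $F$.

**Lemma 2.** *For continuous $\psi\ge0$,*

$$
\frac1N\int_0^\infty\mathbb E\big[\psi(F_t)|v_t|^2\big]dt\le\int_{-\Gamma}^\Gamma\psi.
$$

*In particular, $\int_0^\infty J_t\,dt\le2\Gamma$.*

*Proof.* Define $U$ by $U''(r)=\psi(N^{-1}\log r)/(Nr)$, with $U=U'=0$ at $e^{-\Gamma N}$. On the range of $r_t$ we have $0\le U(r)\le r\int_{-\Gamma}^\Gamma\psi$. Integrate the identity $\frac d{dt}\int U(r_t)\,d\pi=-\int U''(r_t)|\nabla r_t|^2d\pi$ in time. ∎

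**Lemma 3.** *For smooth $O$ with $|\nabla O|\le\mathrm{poly}$, and $s\le t\le T$,*

$$
O(\theta_t)-O(\theta_s)=\int_s^t\nabla O\cdot v\,dt'+\frac1{\sqrt2}\int_s^t\nabla O\cdot d\mathsf B-\frac1{\sqrt2}\int_{T-t}^{T-s}\nabla O(\theta_{T-t'})\cdot d\hat{\mathsf B}_{t'},
$$

*where $\hat{\mathsf B}$ is a Brownian motion in the filtration of the process reversed from time $T$.*

*Proof.* By reversibility, the reversed process is the Doob transform of (1) by $r_{T-t'}$, which is bounded above and below. By Girsanov's theorem it solves (1) with the additional drift $-2v_{T-t'}$. Apply Itô's formula in both directions and subtract. The generator terms cancel. ∎

## B Pure States and the Excess Free Energy

### B.1 Order Parameters and Action Definition

Let $\mathsf H^\ell\in\mathbb R^{N\times P}$ hold the training preactivations, and let $\mathsf Q^\ell=\phi(\mathsf H^\ell)$. Write $(\mathsf Q^\ell)^+=(\Phi^\ell)^{-1}\mathsf Q^{\ell\top}/N$ and $\Pi^\ell=\mathsf Q^\ell(\mathsf Q^\ell)^+$. Under the prior, Gaussian conditioning gives

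$$
W^\ell=\sqrt N\,\mathsf H^{\ell+1}(\mathsf Q^\ell)^++Z^\ell(I-\Pi^\ell),\qquad 1\le\ell<L, \tag{5}
$$

where the $Z^\ell$ are standard Gaussian matrices, independent of each other and of the preactivations.

Collect the variables of the $i$-th neuron of every layer into a site $\omega_i=(u,h^2,\dots,h^L,w)$. Here $u$ is the $i$-th row of $W^0$, which determines $h^1$. Equation (5) defines a map $\theta=\Theta(\omega,Z)$. Let $d\omega$ be standard Gaussian measure in $(u,w)$ and Lebesgue measure in the other coordinates. Define

$$
\mathsf T(\omega)=\Big(\{\phi(h^\ell)\phi(h^\ell)^\top\}_{\ell\ge1},\ \{h^\ell h^{\ell\top}\}_{\ell\ge2},\ w\phi(h^L)\Big),
$$

and let $m=N^{-1}\sum_i\mathsf T(\omega_i)=(\{\Phi^\ell\},\{H^\ell\},\gamma_0f)$ be the order parameters. Then $\pi$ is the image under $\Theta$ of $e^{-N\mathcal E(m)}\prod_id\omega_i$, with independent Gaussian $Z$, where

$$
\mathcal E(m)=\frac12\sum_{\ell=2}^L\Big[\operatorname{Tr}\big((\Phi^{\ell-1})^{-1}H^\ell\big)+\log\det(2\pi\Phi^{\ell-1})\Big]+\frac{\beta\gamma_0^2}2|y-f|^2.
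$$

Let $\mu_a=e^{-a\cdot\mathsf T}d\omega/\mathcal Z(a)$. The normalizer is finite and analytic wherever the components of $a$ paired with the $H^\ell$ are positive definite. The *pure state* $\nu_a$ is the law of $\Theta(\omega,Z)$ when the sites are i.i.d. with law $\mu_a$. Since $m$ is a function of $\theta$,

$$
\log\frac{d\nu_a}{d\pi}=N\big[\mathcal E(m)-a\cdot m-\log\mathcal Z(a)\big]. \tag{6}
$$

Put $a(m)=\nabla\mathcal E(m)$. Define the action and the residual by

$$
S(m)=\mathcal E(m)-a(m)\cdot m-\log\mathcal Z(a(m)),\qquad \varrho(m)=\big|m-\mathbb E_{\mu_{a(m)}}\mathsf T\big|.
$$

The action is analytic where all $\Phi^\ell\succ0$. Fix a compact convex set $\mathcal K$ in this domain that contains $m(\mathcal G')$ for all $N$. Differentiation gives $\nabla S=-\nabla^2\mathcal E\,(m-\mathbb E_{\mu_{a(m)}}\mathsf T)$, so $|\nabla S|\le C\varrho$ on $\mathcal K$. Outside a neighborhood of $\mathcal K$, we modify $S$ to be smooth and compactly supported. Other continuous functions on $\mathcal K$ are extended boundedly and continuously.

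Under $\mu_{a(m)}$ the layers are independent, and $w$ given $h^L$ is $\mathcal N(\beta\gamma_0\Delta\cdot\phi(h^L),1)$. Computing $\nabla\mathcal E$ shows that $h^\ell$ has law $\langle\cdot\rangle_\ell$. Its dual kernel $\hat\Phi^\ell$ is given by (2), with $H^{\ell+1}$ in place of $\langle hh^\top\rangle_{\ell+1}$. Hence $\varrho(m)=0$ is exactly the system (2).

### B.2 A Width-Independent Log-Sobolev Inequality

**Lemma 4.** *If $a\in a(\mathcal K)$ and $\Psi$ is bounded, locally Lipschitz and zero outside $\mathcal G'$, then*

$$
\operatorname{Ent}_{\nu_a}(\Psi^2)\le C\int|\nabla\Psi|^2d\nu_a.
$$

*Proof.* After we subtract its conditional mean from $w$, the law $\mu_a$ is a bounded perturbation of a Gaussian. Adding the mean back is a Lipschitz map. Log-Sobolev inequalities are stable under bounded perturbations, Lipschitz maps and products [28, Ch. 5]. So the law of $(\omega,Z)$ satisfies one with a constant independent of $N$. We apply it to $\Psi\circ\Theta$, which vanishes near the set where some $\Phi^\ell$ is singular.

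On $\Theta^{-1}(\mathcal G')$ we have

$$
\|\mathsf Q^+\|_{\rm op}\le C\delta,\qquad|d\mathsf Q^+|\le C\delta^2|d\mathsf Q|,\qquad|d\Pi|\le C\delta|d\mathsf Q|,\qquad|\mathsf H|\le C/\delta.
$$

By (5),

$$
\|D\Theta\|_{\rm op}\le C\big(1+\delta\max_\ell\|Z^\ell\|_{\rm op}\big). \tag{7}
$$

Now $\|Z^\ell\|_{\rm op}\le\|W^\ell\|_{\rm op}+|Z^\ell\Pi^\ell|$. Given $\theta$, the matrix $Z^\ell\Pi^\ell$ is Gaussian with expected squared norm $NP$. Thus $\mathbb E[\|D\Theta\|_{\rm op}^2\mid\theta]\le C$ on $\mathcal G'$, and the chain rule finishes the proof. ∎

### B.3 Bounds on the Excess

On $\mathcal G'$ we have $\|Dm\|_{\rm op}\le C\delta$. Compose $m(\theta)$ with a quadratic partition of unity at scale $\delta$, and multiply by cutoffs in $\|\theta\|$ and $\lambda_{\min}(\Phi^\ell)$. This gives at most $N^C$ Lipschitz functions $\kappa_j$ with

$$
\sum_j\kappa_j^2\le1,\qquad\sum_j\kappa_j^2=1\text{ on }\mathcal G,\qquad\sum_j|\nabla\kappa_j|^2\le C.
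$$

Each $\kappa_j$ is supported in a cell $\mathcal G_j=\mathcal G'\cap\{|m-m_j|\le C\delta\}$ with $m_j\in\mathcal K$. Write $\nu_j=\nu_{a(m_j)}$. By (6), on $\mathcal G_j$,

$$
\Big|\log\frac{d\nu_j}{d\pi}-NS(m)\Big|\le C\sqrt N,\qquad\Big|\nabla\log\frac{d\nu_j}{d\pi}\Big|\le C. \tag{8}
$$

For an admissible law $\rho$, define the *excess* $\mathfrak e=F-S(m)$. It is bounded by a constant.

**Proposition 5.** *The following hold under every admissible law.*

*(i) If $\psi>0$ is Lipschitz and $|\psi'|\le N\psi$, then*

$$
\mathbb E[\psi(F)^2\mathfrak e]\le\frac CN\,\mathbb E[\psi(F)^2|v|^2]+C\delta\|\psi\|_\infty^2.
$$

*(ii) Suppose $0\le\Omega\le b$ and $\int_{\mathcal G_j}e^{N\Omega}d\nu_j\le e^{b\sqrt N}$ for all $j$. Then, outside an event of probability $2e^{-\sqrt N}$, we have $\theta\in\mathcal G$ and $\Omega\le\mathfrak e+C_b\delta$. In particular, $\mathbb E\Omega\le\mathbb E\mathfrak e+C_b\delta$.*

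*Proof.* (i) Let $\Psi_j=\kappa_j\psi(F)(d\rho/d\nu_j)^{1/2}$. Since $d\rho/d\nu_j$ integrates to one, the variational formula for entropy gives

$$
\int\Psi_j^2\log\frac{d\rho}{d\nu_j}\,d\nu_j\le\operatorname{Ent}_{\nu_j}(\Psi_j^2).
$$

Use Lemma 4, (8) and $\nabla F=-v/N$ to obtain

$$
\mathbb E\big[\kappa_j^2\psi^2(N\mathfrak e-C\sqrt N)\big]\le C\,\mathbb E\big[\psi^2\big(\kappa_j^2|v|^2+\kappa_j^2+|\nabla\kappa_j|^2\big)\big].
$$

Sum over $j$. The omitted part lies in $\mathcal G^c$, which has probability at most $e^{-N}$.

(ii) By (8),

$$
\mathbb E\big[1_{\mathcal G}\,e^{N(\Omega-\mathfrak e)}\big]=\int_{\mathcal G}e^{N\Omega+NS}d\pi\le e^{C\sqrt N}\sum_j\int_{\mathcal G_j}e^{N\Omega}d\nu_j\le e^{C_b\sqrt N}.
$$

Apply Markov's inequality. ∎

We record three consequences. The choices $\Omega=0$ and $\psi=1$ give

$$
\mathbb E|\mathfrak e|\le\mathbb E\mathfrak e+C\delta\le C(J+\delta). \tag{9}
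$$

The statistic $\mathsf T$ is uniformly subexponential under the laws $\mu_{a(m_j)}$. Bernstein's inequality gives $\nu_j(\mathcal G_j)\le C\exp[-cN(\varrho(m_j)-C\delta)_+^2]$. We may therefore take $\Omega=c\varrho(m)^2$, which gives

$$
\theta\in\mathcal G\ \text{ and }\ c\varrho(m)^2\le\mathfrak e+C\delta\qquad\text{with probability at least }1-2e^{-\sqrt N}. \tag{10}
$$

Finally, suppose an event $E$ has $\nu_j(E\cap\mathcal G_j)\le e^{-c_1N}$ for all $j$, with $0<c_1\le1$. Then $\Omega=c_11_E$ gives

$$
\mathbb P(E)\le(\mathbb E|\mathfrak e|+C\delta)/c_1. \tag{11}
$$

The proof of (11) is unchanged if $E$ also involves independent auxiliary variables.

### B.4 Local Equilibrium

A *program* is a fixed finite sequence of three kinds of operations:

- multiplying a vector by $\delta$ times an $N\times N$ input matrix or its transpose;
- applying a pseudo-Lipschitz function coordinatewise to earlier vectors and scalars;
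- averaging a vector over its coordinates to form a scalar.

We use the Master Theorem of Tensor Programs ([3, Theorem E.15]; see also [2]). Suppose the input matrices are independent standard Gaussian matrices, and the input vectors have jointly Gaussian coordinates that are i.i.d. across neurons and independent of the matrices. Then every scalar of a program converges almost surely to a constant, given by a single-site recursion. For training programs this recursion is the discrete-time DMFT [1, App. N].

Let $O$ be a scalar computed by a program from $\theta$ and finitely many independent $\xi_i\sim p$. Call $O$ *regular* if, on each $\|\cdot\|$-ball, it is bounded and $\|\cdot\|$-Lipschitz uniformly in $N$.

**Lemma 6.** *For regular $O$ there is a continuous function $\bar O$ on $\mathcal K$ such that $O\to\bar O(m_0)$ in probability under $\nu_{a(m_0)}$. For each $\varepsilon>0$, every admissible law satisfies*

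$$
\mathbb P(|O-\bar O(m)|>\varepsilon)\le C_\varepsilon(\mathbb E|\mathfrak e|+\delta).
$$

*Proof.* Consider the set where $\Phi^\ell\succeq cI$, $\sum_i|\omega_i|^2\le CN$, $\delta\|Z^\ell\|_{\rm op}\le3$ and $\|\xi_i\|\le3$. For suitable constants, its complement has exponentially small probability under every $\nu_a$ with $a\in a(\mathcal K)$. On this set the estimates leading to (7) also hold for finite differences. So $O$ is $C\delta$-Lipschitz there as a function of $(\omega,Z,\xi)$.

Couple $\mu_a$ optimally to a nearby site law $\mu'$. The two values of $O$ then differ by at most $CW_2(\mu_a,\mu')+o(1)$ in probability, where $W_2$ is the Wasserstein distance. Lipschitz images of Gaussians are dense for $W_2$. For such site laws the Master Theorem applies: substitute (5) into the program, and replace $(\Phi^\ell)^{-1}$ by a Lipschitz function that agrees with it on the set above. Hence $O$ converges to a constant under $\nu_a$. The same coupling shows that this constant is continuous in $a$.

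Extend $O$ from the set above with the same Lipschitz constant. Concentration under the log-Sobolev inequality for $(\omega,Z,\xi)$ gives

$$
\nu_{a(m_0)}\big(|O-\bar O(m_0)|>\varepsilon/2\big)\le e^{-2c_1N}
$$

for some $c_1>0$ and all large $N$. By (6), $d\nu_a/d\nu_{a'}\le e^{CN|a-a'|}$ on $\mathcal G'$. So the event $\{|O-\bar O(m)|>\varepsilon\}$ satisfies the hypothesis of (11) for all $m_j$ in a neighborhood of $m_0$. Cover $\mathcal K$ by finitely many such neighborhoods and apply (11). ∎

## C Convergence to a Saddle Point

### C.1 The Length Bound

The Łojasiewicz inequality [25] states that an analytic function satisfies $|S(m)-S(m_0)|^\alpha\le C|\nabla S(m)|$ near each point $m_0$, for some $\alpha\in[\frac12,1)$. Cover $\mathcal K$ by finitely many such neighborhoods. Let $d(\cdot)$ be the distance to the finite set of values $S(m_0)$ at their centers. With the largest of the exponents,

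$$
d(S(m))^\alpha\le C\varrho(m)\qquad\text{on }\mathcal K.
$$

Put $\tilde d=d+\delta^{1/(2\alpha)}$. Since $\mathfrak e$ is bounded and $2\alpha\ge1$, on the event (10) we have

$$
\tilde d(F)^{2\alpha}\le C(\varrho^2+|\mathfrak e|+\delta)\le C'\mathfrak e+C''\delta.
$$

Multiply by $\tilde d(F)^{-\alpha}\le\delta^{-1/2}$ and take expectations. The exceptional event contributes $O(\delta^{-1/2}e^{-\sqrt N})$. Proposition 5(i) applies to $\psi=\tilde d^{-\alpha/2}$, because $|\psi'|\le\psi/\delta$. We obtain

$$
\mathbb E\,\tilde d(F)^\alpha\le\frac CN\,\mathbb E\big[\tilde d(F)^{-\alpha}|v|^2\big]+C\sqrt\delta.
$$

Also $\delta|v|\le\tilde d(F)^{\alpha}+\tilde d(F)^{-\alpha}|v|^2/N$. Lemma 2 now gives

$$
\int_0^T\mathcal V_t\,dt\le C\int_{-\Gamma}^\Gamma d(F)^{-\alpha}dF+CT\sqrt\delta.
$$

The integral on the right is finite because $\alpha<1$. This proves (3).

### C.2 Proof of Theorem 1

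Let $O$ be a component of $m$, of $\bar\phi^\ell$, or a test prediction. Then $|\nabla O|\le\delta\,\mathrm{poly}$. By Doob's inequality, both stochastic integrals in Lemma 3 tend to zero in probability, uniformly on $[0,T]$. Hölder's inequality and Lemma 2 give $\mathbb E\int_0^T|\nabla O\cdot v|^{3/2}dt\le C_T$. So the paths of $O$ are tight.

The two-time kernels have bounded moments. A diagonal argument therefore gives the subsequence described in Section 2. We also require $\int_0^n(J_t+\mathcal V_t)\,dt$ to converge along it for every integer $n$. By (3) and Lemma 2 these limits are bounded in $n$, so

$$
\varepsilon(s):=\sup_{T\ge s}\limsup_N\int_{s-1}^T(J_t+\mathcal V_t)\,dt\longrightarrow0\qquad(s\to\infty). \tag{12}
$$

Total variation is lower semicontinuous under uniform convergence. By (3) and (4), each limiting path has finite expected total variation on $[0,\infty)$. It therefore converges almost surely. Write $m_\infty\in\mathcal K$ for the limit of $m(t)$. By (9), (10) and Lemma 2, the limiting process satisfies $\mathbb E\int_0^\infty\varrho(m(t))^2dt<\infty$. Hence $\varrho(m_\infty)=0$, and $m_\infty$ is a saddle point $k$.

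We next show that the excess is small at every late time. For $t\ge1$ choose $t'\in[t-1,t]$ with $J_{t'}\le\int_{t-1}^tJ$. We have $\mathbb EF_t\le\mathbb EF_{t'}$. Lemma 3 and (4) give

$$
|\mathbb ES(m(t))-\mathbb ES(m(t'))|\le C\int_{t-1}^t\mathcal V+o(1).
$$

Together with (9), this yields

$$
\limsup_N\sup_{t\in[s,T]}\mathbb E|\mathfrak e_t|\le C\varepsilon(s)\qquad\text{for every }T\ge s\ge1. \tag{13}
$$

Mean activations and test predictions are regular. By Lemma 6 and (13), their long-time limits equal their values in the pure state of $k$. For the mean activation this value is $\langle\phi(h)\rangle_\ell$. For a test input, (5) gives

$$
h^{\ell+1}(x)=\mathsf H^{\ell+1}(\Phi^\ell)^{-1}\Phi^\ell(\cdot,x)+\delta Z^\ell(I-\Pi^\ell)\phi(h^\ell(x)).
$$

This is the Gaussian regression formula for the test coordinate given the training coordinates. The corresponding conditional law in the first layer is also unchanged, since the reweighting involves only training coordinates. The law of large numbers, applied layer by layer, gives the extended kernels of Section 2. The conditional mean of $w$ is $\beta\gamma_0\Delta\cdot\phi(h^L)$, so the prediction is $f_k(x)$. ∎

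## D Two-Time Kernels

The force $\nabla V$ is not uniformly Lipschitz, because the pre-gradients are unbounded. We first control their tails at late times.

### D.1 Pre-Gradient Tails

For $M\ge1$ define $\zeta_M\ge0$ by

$$
\zeta_M^2=\frac1N\sum_{\ell,\mu,i}(z^\ell_{\mu,i})^2\,1\{|z^\ell_{\mu,i}|>M\}.
$$

Work under $\nu_j$. The vector $g=g^{\ell+1}_\mu$ is independent of $Z^\ell$, so $Z^{\ell\top}g=|g|\,n$ for a standard Gaussian vector $n$. By (5), $z^\ell_\mu-\delta|g|n$ lies in the range of $\mathsf Q^\ell$. On $\mathcal G'$, a vector in this range with norm $O(\sqrt N)$ has bounded entries. Hence

$$
|z^\ell_{\mu,i}|\le C(1+|n_i|)\qquad\text{on }\mathcal G'\cap\{|n|\le2\sqrt N\}.
$$

The same bound holds for $z^L=w$, by its conditional law.

Chernoff's bound for the $n_i$ shows that $\{\zeta_M>Ce^{-cM^2}\}\cap\mathcal G'$ has $\nu_j$-probability at most $e^{-c_MN}$, uniformly in $j$. Since $\zeta_M\le\mathrm{poly}$, equations (11) and (13) give

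$$
\limsup_N\sup_{t\in[s,T]}\mathbb E\zeta_M(\theta_t)\le Ce^{-cM^2}+C_M\varepsilon(s). \tag{14}
$$

### D.2 Stationarity at a Fixed Lag

Fix a smooth nondecreasing 1-Lipschitz map $\mathrm{cl}_M$ that is the identity on $[-M,M]$ and is bounded by $2M$. Define clipped gradients $g^{\ell,M}$ by applying $\mathrm{cl}_M$ to each pre-gradient in the backward pass. Let $\mathsf F^M$ be the force $-\nabla V$ computed with these gradients. For example, its hidden blocks are $\beta\gamma_0\delta\sum_\mu\Delta_\mu g^{\ell+1,M}_\mu\phi(h^\ell_\mu)^\top$.

On $\{\|\theta\|\le R+1\}$, the clipped gradients have norm $O(\sqrt N)$ uniformly in $M$, and

$$
\delta|g^{\ell,M}(\theta)-g^{\ell,M}(\theta')|\le CM\|\theta-\theta'\|+C\delta|g^{\ell+1,M}(\theta)-g^{\ell+1,M}(\theta')|.
$$

So $\delta g^{\ell,M}$ and $\delta\mathsf F^M$ are $CM$-Lipschitz for $\|\cdot\|$. The constant is linear in $M$ at every depth. The same recursion gives $\delta|g^{\ell,M}-g^\ell|+\delta|\mathsf F^M+\nabla V|\le C\zeta_M$.

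Fix $\tau$. Put $n=\lceil e^{M^2}\rceil$, $\eta=\tau/n$ and $t_i=s+i\eta$. Starting from $\vartheta_0=\theta_s$, define

$$
\vartheta_{i+1}=e^{-\eta}\vartheta_i+(1-e^{-\eta})\,\mathsf F^M(\vartheta_i)+\sqrt{1-e^{-2\eta}}\ \xi_i.
$$

We take the last term to be $\sqrt2\int_{t_i}^{t_{i+1}}e^{t-t_{i+1}}d\mathsf B_t$, so the $\xi_i$ are i.i.d. with law $p$ and independent of $\theta_s$. The accumulated defect

$$
\Xi=\delta\sum_i\int_{t_i}^{t_{i+1}}|\nabla V(\theta_t)+\mathsf F^M(\theta_{t_i})|\,dt
$$

satisfies

$$
\mathbb E\Xi\le C\tau\Big(M\sqrt\eta+\sup_{t\in[s,s+\tau]}\mathbb E\zeta_M(\theta_t)\Big)+o(1).
$$

With probability $1-o(1)$, all $\theta_{t_i}$ lie in $\mathcal G$. On that event, induction on $i$ gives $\|\vartheta_i-\theta_{t_i}\|\le e^{CM\tau}\Xi$, provided the right side is at most one.

Let $O_M$ collect the feature overlaps and clipped gradient overlaps between $\vartheta_n$ and $\vartheta_0$. Each weight update is a finite sum of outer products, so $O_M$ is a regular program. Let $\bar O_M$ be its limit from Lemma 6. Combining that lemma with (13), (14) and $m(s)\to m_\infty$, we find at infinite width

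$$
\limsup_{s\to\infty}\mathbb E\min\big(1,\ |(\Phi,G)(s+\tau,s)-\bar O_M(m_\infty)|\big)\le C_\tau M^2e^{CM\tau-cM^2}. \tag{15}
$$

The right side is summable over integers $M$. By the triangle inequality, $\sum_M\min(1,|\bar O_{M+1}(m_\infty)-\bar O_M(m_\infty)|)$ has finite expectation. Thus $\bar O_M(m_\infty)$ converges almost surely.

Define $(\Phi_k(\tau),G_k(\tau))$ as $\lim_M\bar O_M$ at the saddle point $k$ where this limit exists, and as zero elsewhere. The definition involves neither the initial law nor the subsequence. By (15), $(\Phi,G)(s+\tau,s)$ converges to it in probability.

### D.3 Loss of Memory

Fix $s,\ell,\mu,\alpha$. Given $\theta_s$, draw independent signs $\sigma_i$ with means $\phi(h^\ell_{\alpha,i}(s))/(2\|\phi\|_\infty)$. Every sign vector has conditional probability in $[4^{-N},1]$. So the law of $\theta_t$ given $\sigma$ is admissible for $t\ge s$, and it evolves under (1). Let $\mathfrak e^\sigma_t$ and $J^\sigma_t$ be its excess and entropy production.

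The action cancels from the difference

$$
\mathcal I_t=\mathbb E\mathfrak e^\sigma_t-\mathbb E\mathfrak e_t,
$$

which is $N^{-1}$ times the mutual information of $\sigma$ and $\theta_t$. In particular, $\mathcal I_s\le\log2$. Applying (9) to the conditional and unconditional laws gives

$$
\frac{d\mathcal I_t}{dt}=-\mathbb EJ^\sigma_t+J_t\le-c\,\mathcal I_t+J_t+C\delta. \tag{16}
$$

Let $\bar\sigma$ be the average sign, and put $Q^\sigma=N^{-1}\sum_i(\sigma_i-\bar\sigma)\phi(h^\ell_{\mu,i})$. For fixed $\sigma$, this is a mean-zero average of bounded independent variables under $\nu_j$. Hoeffding's inequality gives $\int e^{cN(Q^\sigma)^2}d\nu_j\le2$. Proposition 5(ii), applied to each conditional law, yields

$$
\mathbb E\,Q^\sigma(\theta_t)^2\le C(\mathcal I_t+\mathbb E|\mathfrak e_t|+\delta).
$$

Given the whole trajectory, the mean of $2\|\phi\|_\infty Q^\sigma(\theta_t)$ is $\Phi^\ell_{\mu\alpha}(t,s)-\bar\phi^\ell_\mu(t)\bar\phi^\ell_\alpha(s)$. By Jensen's inequality and (16), the mean square of this difference is at most

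$$
Ce^{-c(t-s)}+C\int_0^te^{-c(t-t')}J_{t'}\,dt'+C\,\mathbb E|\mathfrak e_t|+C\delta.
$$

For $t\ge2$, the last three terms have upper limit at most $C(e^{-ct/2}+\varepsilon(t/2))$ as $N\to\infty$. This proves the first claim of Theorem 2(b). Letting $s\to\infty$ at a fixed lag proves the second.

### D.4 Uniformity in the Lag

Appendix A gives $\mathbb E|\Phi^\ell(s+\tau,s)-\Phi^\ell(s+\tau',s)|\le C|\tau-\tau'|^{1/2}$, uniformly in $s$. The feature kernels are bounded, so the convergence in D.2 holds in $L^1$, uniformly for $\tau\le T$. For $\tau\ge T$, Theorem 1 and D.3 show that both $\Phi^\ell(s+\tau,s)$ and $\Phi^\ell_k(\tau)$ are within $Ce^{-cT/2}+o_s(1)$ of $\langle\phi\rangle_\ell\langle\phi\rangle_\ell^\top$ in $L^1$. Let $s\to\infty$ and then $T\to\infty$. This completes the proof of Theorem 2. ∎

## E Response Functions

Apply Lemma 3 to each $Y_i$ with $T=t$. Multiply by $X_i(\theta_t)/N$, sum over $i$, and take expectations. The backward integral contributes zero, because $\theta_t$ is the initial state of the reversed process. The forward integral contributes $\chi_{XY}$. Thus

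$$
C_{XY}(t,t)-C_{XY}(t,s)-\chi_{XY}(t,s)=\frac1N\int_s^t\mathbb E\big[X(\theta_t)\cdot DY(\theta_{t'})\,v_{t'}\big]dt'.
$$

By (4) and (12), the absolute value of the right side has upper limit at most $C\varepsilon(s)$, whatever $t$ is. This proves the first claim of Theorem 3.

For the second claim let $t=s+\tau$. In the definition of $\mathcal A$, replace $\Delta_\alpha(t')$ by $\Delta_\alpha(s)$ and take it outside the stochastic integral. Then replace it by $\Delta_\alpha(t)$. The Jacobian $D\phi(h^\ell_\alpha)$ has $N$ rows, so its squared Frobenius norm is at most $N\,\mathrm{poly}$. The Itô isometry and Hölder's inequality bound the total error by

$$
C_\tau\sup_{t'\in[s,t]}\big(\mathbb E|\Delta(t')-\Delta(s)|^4\big)^{1/4}.
$$

By Lemma 3 and (4), $\mathbb E|\Delta(t')-\Delta(s)|\le C\varepsilon(s)+o(1)$ uniformly in $t'\in[s,t]$. All higher moments are bounded, so the error vanishes as $N\to\infty$ and then $s\to\infty$.

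What remains is $\beta\chi_{XY}$ with $X=\Delta_\alpha\phi(h^\ell_\mu)$ and $Y=\phi(h^\ell_\alpha)$. The first claim, together with Theorems 1 and 2, identifies its limit. ∎

## F Order of Limits

### F.1 Proof of Theorem 4(a)

Jensen's inequality gives $\int d\pi\ge e^{-\mathbb E_pV}\ge e^{-CN}$, so the posterior satisfies (A3). Apply Theorem 1 to the stationary process started from it. Its one-time law is constant and converges to a law on saddle points, so it is supported on them.

For $L=1$ put $b=\beta\gamma_0\Delta$. Then (2) says that $b$ is a critical point of

$$
\frac{|b|^2}{2\beta}-\gamma_0\,b\cdot y+\log\mathbb E_{h\sim\mathcal N(0,K^x)}\,e^{(b\cdot\phi(h))^2/2}.
$$

This function is strictly convex, and $b$ determines the saddle point.

For general $L$, every solution has $|\Delta|\le|y|$, so $\hat\Phi^L=O(\gamma_0^2)$. Let $\Upsilon=\exp(-\frac12\phi^\top\hat\Phi^{\ell+1}\phi)$. Gaussian integration by parts gives $\hat\Phi^\ell=-\langle\nabla^2\Upsilon/\Upsilon\rangle_{\ell+1}$. Hence $|\hat\Phi^\ell|\le C|\hat\Phi^{\ell+1}|(1+|\hat\Phi^{\ell+1}|)$, with $C$ depending only on $P$ and $\phi$.

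As $\gamma_0\to0$, all solutions therefore approach the unique solution with $\hat\Phi=0$. Eliminate $\Delta$ and order the unknowns as $\hat\Phi^L,\dots,\hat\Phi^1,\Phi^1,\dots,\Phi^L$. At that solution and $\gamma_0=0$, the Jacobian of (2) is triangular with unit diagonal. The implicit function theorem gives uniqueness for small $\gamma_0$. ∎

### F.2 Proof of Theorem 4(b)

In this section constants do not depend on $\gamma_0$. Put $\eta=\gamma_0^{-3/2}$, and choose inputs with $K^x_{11}=K^x_{22}=1$ and $K^x_{12}=1-\eta^2/2$.

**Width first.** Let $q_\ell=y^\top\Phi^\ell y$, so that $q_0=\eta^2$. Define

$$
\mathcal X=\sum_{\ell=1}^L\frac{q_\ell}{\|\phi'\|_\infty^2\,q_{\ell-1}}.
$$

Under $p$, given the earlier layers, the differences $h^\ell_{1,i}-h^\ell_{2,i}$ are i.i.d. $\mathcal N(0,q_{\ell-1})$. So $N\mathcal X$ is dominated by a chi-square variable with $NL$ degrees of freedom. With $R_0=2L+12$,

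$$
p(\mathcal X\ge R_0)\le2^{NL/2}e^{-NR_0/4}\le e^{-3N}.
$$

On $\{\mathcal X\le R_0+1\}$ we have $q_L\le C\eta^2$. Integrate over the readout and use $(I+\beta\Phi^L)^{-1}\succeq I-\beta\Phi^L$. For large $\gamma_0$, on this set,

$$
\mathbb E_we^{-V}=\det(I+\beta\Phi^L)^{-1/2}\exp\Big(-\frac{N\beta\gamma_0^2}2\,y^\top(I+\beta\Phi^L)^{-1}y\Big)\le e^{-N(\beta\gamma_0^2-1)}. \tag{17}
$$

Thus $\pi(R_0\le\mathcal X\le R_0+1)\le e^{-N(\beta\gamma_0^2+2)}$.

At initialization $f\to0$ in probability. Apart from a part of mass $o(1)$, the initial law is therefore at most $e^{N(\beta\gamma_0^2+1)}\pi$. This domination persists in time, so $\mathbb P(R_0\le\mathcal X(t)\le R_0+1)\to0$ for every fixed $t$.

The infinite-width path $\mathcal X(t)$ is continuous and starts at most at $L$. It avoids $(R_0,R_0+1)$ at all rational times, so it never exceeds $R_0$. At the limiting saddle point,

$$
\mathcal L\ge1-y\cdot f\ge1-\beta q_L\ge1-C\eta^2.
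$$

**Time first.** Consider a trial law for the preactivations in which all neurons are independent. In the first layer they have law $(1-\eta)\mathcal N(0,K^x)+\eta\mathcal N(0,I)$. In every later layer they have law $\mathcal N(0,I)$. The limiting kernels satisfy $\Phi^1\succeq\eta v_\phi I$. For $\ell\ge2$ they satisfy $\Phi^\ell\succeq v_\phi I$ and $\Phi^\ell y=v_\phi y$.

By convexity, the relative entropy of a first-layer neuron from its prior is at most $\frac\eta2\operatorname{Tr}(K^x)^{-1}\le2/\eta$. In later layers the relative entropy from $\mathcal N(0,\Phi^{\ell-1})$ is at most $C/\eta$. By the law of large numbers, $N^{-1}$ times the log-likelihood ratio converges under the trial law to the sum of these entropies. A change of measure and the equality in (17) give

$$
\liminf_N\frac1N\log\int d\pi\ge-\frac C\eta-\frac{\beta\gamma_0^2}{1+\beta v_\phi}.
$$

For every $b$ we have $\pi(V>bN)\le e^{-bN}$. Hence, with posterior probability tending to one,

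$$
\mathcal L=\frac V{N\beta\gamma_0^2}\le\frac1{1+\beta v_\phi}+\frac C{\eta\gamma_0^2}.
$$

Both $\eta^2$ and $1/(\eta\gamma_0^2)=\gamma_0^{-1/2}$ tend to zero as $\gamma_0\to\infty$. ∎
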